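\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the FedSEA Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahu, Jawanpuria and Sharma bounded the regret of FedSEA, an online form of local SGD, by $\mathcal O(\sqrt T)$ for smooth convex losses and by $\mathcal O(\log T)$ for smooth strongly convex losses. We derive both theorems from one lemma with a three-step proof. The cost of the gradient steps and the client drift together form a fixed quadratic form in the stochastic gradients. The part of this form that depends on the trajectory cancels against a co-coercivity term, which leaves only the noise and the gradients at the comparator. The proof has no recursion for the consensus error, no regret term to absorb, and no burn-in phase. It also removes the temporal drift term from both bounds.
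\end{abstract}

\section{Introduction}

\paragraph*{Online Federated Learning.}
In the model of Sahu, Jawanpuria and Sharma \cite{fedsea}, $M$ clients face a stochastically extended adversary (SEA) \cite{sachs}, which may change every client's data distribution at every step. Their algorithm, FedSEA, takes local stochastic gradient steps and averages the models every $\tau$ steps. Their main result is a regret bound that separates noise, variation across clients and variation over time. The leading noise term is divided by $M$, so parallelization helps when the variation over time is mild.

\paragraph*{Existing Proofs.}
The analysis in \cite{fedsea} has six lemmas and follows the pattern of Khaled et al.\ \cite{khaled19,khaled20}. The consensus error is bounded in terms of itself and the regret, and the regret is then bounded in terms of itself. Strong convexity needs a second argument with a burn-in phase.

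The shortest related proofs that we know are those of Woodworth et al.\ \cite{woodworth} and Wang et al.\ \cite{guide}, for static objectives. They combine a progress lemma with a separate drift lemma. The latter is a recursion that uses the non-expansiveness of a gradient step and a uniform heterogeneity bound, and it allows step sizes of order $1/L$. Patel et al.\ \cite{patel23} bring this drift lemma to the online setting and add a self-bounding step. The recent analysis in \cite{patel26} also rests on a self-bounding recursion. All these proofs have to estimate the consensus error along the trajectory.

\paragraph*{Our Approach.}
We avoid that estimate. We write the consensus error exactly in terms of the gradients, and cancel the gradients at the iterates instead of bounding them. Our contributions are as follows.
\begin{itemize}
\item \textbf{One lemma for both theorems.} Lemma~\ref{lem:main} treats convex and strongly convex losses together. Its proof applies one inequality to the losses, telescopes once, and uses Cauchy--Schwarz. The theorems follow by substituting step sizes.
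\item \textbf{No loss of strength.} We cover a wider step-size range than \cite{fedsea}, with explicit constants. Heterogeneity enters only at the comparator, and the temporal drift term disappears.
\end{itemize}

\paragraph*{Borrowed Ideas.}
The virtual average iterate is that of Stich \cite{stich}. Three-point inequalities like \eqref{eq:three} are standard in this area \cite{khaled19,scaffold}, as are unrolling the drift with Cauchy--Schwarz and measuring heterogeneity at the optimum \cite{khaled19,koloskova}. The telescoping for strongly convex losses goes back to \cite{hak}. Cai, Lin and Diakonikolas \cite{cai} keep a negative co-coercivity term to cancel errors in shuffled SGD, and theirs is the closest precedent we know for our cancellation. For a single learner, Gao, He and Udell \cite{gao} bound regret by gradient norms at the comparator. What we add is the reduction of the whole federated analysis to one quadratic form.

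\section{Preliminaries and Problem Setup}

\paragraph*{The SEA Environment.}
At time $t\in[T]$, client $m\in[M]$ plays $x_{t,m}\in\R^d$ and receives a sample $\xi_{t,m}\sim D_{t,m}$. Given the past, the $M$ samples are independent. The expected losses are
\[
f_{t,m}(x)=\E_{\xi\sim D_{t,m}}[f(x,\xi)],\qquad f_t=\frac1M\sum_m f_{t,m}.
\]
As in the analysis of \cite{fedsea}, these functions are arbitrary but not random. Remark~\ref{rem:adaptive} treats adaptive adversaries.

\paragraph*{Performance Metric.}
Let $x^*$ minimize $\sum_t f_t$ over a feasible set $\X$. The network regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\frac1M\sum_{n=1}^M f_t(x_{t,n})-f_t(x^*).
\]

\paragraph*{The Algorithm.}
All clients start at $x_1\in\X$ and update by
\begin{equation}\label{eq:update}
x_{t+1,m}=x_{t,m}-\eta_t g_{t,m},\qquad g_{t,m}=\nabla f(x_{t,m},\xi_{t,m}).
\end{equation}
If $t$ is a communication step, the $M$ new models are then replaced by their average. FedSEA communicates when $t\equiv1\pmod\tau$. We only need a fixed schedule in which any $\tau$ consecutive steps include a communication step. We write $x_t=\frac1M\sum_m x_{t,m}$.

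\paragraph*{Spatial and Temporal Heterogeneity.}
With $x_t^*$ a minimizer of $f_t$, the two measures of \cite{fedsea} are
\[
\zeta_t^2=\max_{x\in\X}\frac1M\sum_m\|\nabla f_{t,m}(x)-\nabla f_t(x)\|^2,
\qquad K_t^2=f_t(x^*)-f_t(x_t^*).
\]

\section{Theoretical Results}

\subsection{Assumptions}

\begin{assumption}[Inactive Constraint]\label{as:domain}
The set $\X$ is compact and convex. It contains the iterates \eqref{eq:update}, so no projection takes place. Each $x_t^*$ minimizes $f_t$ over $\R^d$.
\end{assumption}

\begin{assumption}[Unbiased Gradients with Bounded Variance]\label{as:noise}
For all $t,m,x$ and $\xi\sim D_{t,m}$, we have $\E[\nabla f(x,\xi)]=\nabla f_{t,m}(x)$ and $\E\|\nabla f(x,\xi)-\nabla f_{t,m}(x)\|^2\le\sigma_{t,m}^2$.
\end{assumption}

\begin{assumption}[Smoothness and Convexity]\label{as:loss}
There are $L>0$ and $\mu\in[0,L]$ such that every $h=f_{t,m}$ is differentiable and satisfies, for all $x,y\in\R^d$,
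\[
\frac\mu2\|y-x\|^2\le B_h(y,x)\le\frac L2\|y-x\|^2,
\qquad B_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
\]
\end{assumption}

Put $\sigma_t^2=\frac1M\sum_m\sigma_{t,m}^2$. We write $\bar\sigma^2,\bar\zeta^2,\bar K^2$ for the averages of $\sigma_t^2,\zeta_t^2,K_t^2$ over $t\in[T]$, and $\sigma_{\max}^2,\zeta_{\max}^2,K_{\max}^2$ for their maxima.

\begin{remark}[\textbf{The setting of \cite{fedsea}}]
The absence of projections is a standing convention in \cite{fedsea}. That paper states smoothness and convexity on $\X$, and defines $x_t^*$ once over $\X$ and once, in its Lemma~2, without a constraint. Its proof uses $\|\nabla f_t(x)\|^2\le2L(f_t(x)-f_t(x_t^*))$, which rests on the unconstrained reading adopted above.

Under the narrower reading its main bound is false. Take $M=\tau=1$, $\X=[-1,1]$, noiseless losses $f_t(x)=(-1)^tx$, $T$ even, $x_1=x^*=0$ and $\eta=1/2$. The iterates alternate between $0$ and $1/2$, so $R_T=T/4$. Minimizing over $\X$ gives $K_t^2=1$, and the bound would be $\mathcal O(1+LT)$ for every $L>0$. If smoothness is required only on $\X$, we can flatten $f_t$ outside $\X$ so that $\min_\R f_t\ge-2$, and the same contradiction arises with a global minimizer.
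\end{remark}

\subsection{Smooth and Convex Case}

Throughout, the base step size satisfies
\begin{equation}\label{eq:step}
0<\eta\le\min\Big\{\frac1{6L},\ \frac1{4L(\tau-1)}\Big\},
\end{equation}
where $1/0=\infty$. In particular, any $\eta\le1/(6L\tau)$ is allowed.

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{as:domain}--\ref{as:loss} hold with $\mu=0$, and let $\|x_1-x^*\|\le D$ with $D>0$. For a constant step size $\eta$ satisfying \eqref{eq:step},
\begin{equation}\label{eq:convex}
\E[R_T]\le\frac{D^2}{2\eta}+3T\eta\Big[\frac{\bar\sigma^2}M+L\bar K^2\Big]
+3T\eta^2L(\tau-1)\big[\bar\sigma^2+(\tau-1)\bar\zeta^2\big].
\end{equation}
If $A:=\bar\sigma^2/M+L\bar K^2>0$, then $\eta=\min\{1/(6L\tau),\,D/\sqrt{TA}\}$ gives
\begin{equation}\label{eq:tuned}
\E[R_T]\le\frac72D\sqrt{TA}+3LD^2\Big(1+\frac{\bar\sigma^2+\bar\zeta^2}{\bar\sigma^2+L\bar K^2}\Big)M\tau^2 .
\end{equation}
\end{theorem}

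\begin{remark}[\textbf{Comparison with Theorem 1 of \cite{fedsea}}]
Up to numerical constants, the first bound there is \eqref{eq:convex} plus a temporal drift term $T\eta^2L^2(\tau-1)^2\bar K^2$. It is proved for $\eta\le\min\{1/(8L),1/(4\sqrt6L(\tau-1))\}$, a range contained in \eqref{eq:step}. The hypothesis printed there as $\|x_1-x^*\|^2\le D$ is used as $\|x_1-x^*\|\le D$.

The second bound there is $\mathcal O(D\sqrt{TA})+\mathcal O(M\tau^2)$, and \eqref{eq:tuned} makes its constants explicit. The condition $A>0$ is implicit in \cite{fedsea} and is necessary. For $M=\tau=2$, noiseless losses $\frac12(x\mp1)^2$ and $x_1=1$, we have $A=0$. Yet $R_T\ge\frac12\sum_t(1-\eta)^{2t-2}+\frac12(\frac T2-1)\eta^2$, which is $\Omega(T^{1/3})$ however $\eta$ is chosen.
\end{remark}

\subsection{Smooth and Strongly Convex Case}

\begin{theorem}\label{thm:strong}
Let Assumptions \ref{as:domain}--\ref{as:loss} hold with $\mu>0$, and let $\eta_t=2/(\mu t+12L\tau)$. Then
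\begin{equation}\label{eq:strong}
\E[R_T]\le\frac6\mu\Big[\frac{\sigma_{\max}^2}M+LK_{\max}^2\Big](1+\log T)
+\frac{\sigma_{\max}^2+\tau\zeta_{\max}^2}\mu+3L\tau\|x_1-x^*\|^2 .
\end{equation}
Consequently, with $\kappa=L/\mu$ and $w_t=\kappa/t+\kappa^3(\tau-1)^2/t^2$, for every $N\in[T]$,
\begin{equation}\label{eq:original}
\begin{aligned}
\E[R_T]\le{}&\frac{30}\mu\Big[\frac{\sigma_{\max}^2}M+LK_{\max}^2\Big](1+\log T)
+\frac{48L^2\tau}{\mu^3}\big(\sigma_{\max}^2+\tau\zeta_{\max}^2+\tau LK_{\max}^2\big)\\
&+12\sum_{t=1}^N w_t\,\E[f_t(x_t)-f_t(x^*)] .
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Comparison with Theorem 2 of \cite{fedsea}}]
That theorem is \eqref{eq:original} with $N=\min\{t_0-1,T\}$, where $t_0>8$ is the burn-in time defined there. The last sum is its accumulated error $E_{1:t_0-1}$. Its statement leaves the decaying step sizes unspecified. Its proof takes $\eta_t=2/(\mu t)$ and also assumes $\eta_t\le1/(4L(\tau-1))$. These conflict for small $t$ when $\tau\ge2$, and our shift by $12L\tau$ resolves the conflict. The bound \eqref{eq:strong} has no trajectory-dependent term, and its drift term is smaller by a factor $\kappa^2\tau$.
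\end{remark}

\section{Analysis}

For vectors $v_{t,1},\dots,v_{t,M}$, denote the tuple by $v_t$ and put
\[
\bar v_t=\frac1M\sum_m v_{t,m},\qquad
\Var(v_t)=\frac1M\sum_m\|v_{t,m}-\bar v_t\|^2=\frac1M\sum_m\|v_{t,m}\|^2-\|\bar v_t\|^2 .
\]
Split each stochastic gradient as $g=a+b+e$, where
\[
a_{t,m}=\nabla f_{t,m}(x^*),\qquad
b_{t,m}=\nabla f_{t,m}(x_{t,m})-\nabla f_{t,m}(x^*),\qquad
e_{t,m}=g_{t,m}-\nabla f_{t,m}(x_{t,m}).
\]

We use one textbook fact \cite[\S2.1]{nesterov}. If $\phi$ is $L$-smooth on $\R^d$, then $\|\nabla\phi(y)\|^2\le2L(\phi(y)-\inf\phi)$, as one sees by evaluating the smoothness bound at $y-\nabla\phi(y)/L$. For $h=f_{t,m}$ and $\phi=B_h(\cdot,x)\ge0$, this is the co-coercivity inequality
\begin{equation}\label{eq:coco}
B_h(y,x)\ge\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2 .
\end{equation}
For $\phi=f_t$ and $y=x^*$, it gives the first of the bounds
\begin{equation}\label{eq:het}
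\|\bar a_t\|^2\le2LK_t^2,\qquad \Var(a_t)\le\zeta_t^2 .
\end{equation}
The second holds because $x^*\in\X$.

\subsection{Intermediate Result}

\begin{lemma}[Regret from gradients at the comparator]\label{lem:main}
Let Assumptions \ref{as:domain}--\ref{as:loss} and \eqref{eq:step} hold, and let $\eta_t=(1/\eta+\mu t/2)^{-1}$ for $t\ge0$. Then
\[
\E[R_T]\le\frac{\|x_1-x^*\|^2}{2\eta}
+\frac32\sum_{t=1}^T\eta_t\Big[\frac{\sigma_t^2}M+\|\bar a_t\|^2\Big]
+3L(\tau-1)\sum_{t=1}^T\eta_t^2\big[\sigma_t^2+(\tau-1)\Var(a_t)\big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the regret is bounded by a quadratic form.}
Let $h=f_{t,m}$. In the identity
\[
h(y)-h(x^*)=\langle\nabla h(x),y-x^*\rangle+B_h(y,x)-B_h(x^*,x),
\]
bound $B_h(y,x)$ by smoothness, and $B_h(x^*,x)$ by the average of its two lower bounds from Assumption~\ref{as:loss} and \eqref{eq:coco}:
\begin{equation}\label{eq:three}
h(y)-h(x^*)\le\langle\nabla h(x),y-x^*\rangle+\frac L2\|y-x\|^2-\frac\mu4\|x-x^*\|^2-\frac1{4L}\|\nabla h(x)-\nabla h(x^*)\|^2 .
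\end{equation}
Put $x=x_{t,m}$ and $y=x_{t,n}$, and average over all pairs $(m,n)$. The left side becomes $r_t$. The average of $\|x_{t,n}-x_{t,m}\|^2$ is $2V_t$, where $V_t=\frac1M\sum_m\|x_{t,m}-x_t\|^2$. With Jensen's inequality for the $\mu$ term,
\[
r_t\le\langle\bar g_t-\bar e_t,x_t-x^*\rangle-\frac\mu4\|x_t-x^*\|^2+LV_t-\frac1{4LM}\sum_m\|b_{t,m}\|^2 .
\]
Communication preserves the mean, so $x_{t+1}=x_t-\eta_t\bar g_t$. Since $\frac1{2\eta_t}-\frac\mu4=\frac1{2\eta_{t-1}}$,
\[
\langle\bar g_t,x_t-x^*\rangle-\frac\mu4\|x_t-x^*\|^2
=\frac{\|x_t-x^*\|^2}{2\eta_{t-1}}-\frac{\|x_{t+1}-x^*\|^2}{2\eta_t}+\frac{\eta_t}2\|\bar g_t\|^2 .
\]
Let $I_t$ be the set of $s\in[t-1]$ such that none of $s,\dots,t-1$ is a communication step. The clients agreed before these steps, so $V_t=\Var(\sum_{s\in I_t}\eta_sg_s)$. Summing over $t$ gives
\begin{equation}\label{eq:path}
R_T\le\frac{\|x_1-x^*\|^2}{2\eta}+Q(g)-\frac1{4LM}\sum_{t,m}\|b_{t,m}\|^2-\sum_t\langle\bar e_t,x_t-x^*\rangle ,
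\end{equation}
where
\[
Q(v):=\sum_{t=1}^T\Big[\frac{\eta_t}2\|\bar v_t\|^2+L\Var\Big(\sum_{s\in I_t}\eta_sv_s\Big)\Big].
\]

\emph{Step 2: the trajectory cancels.}
The form $Q$ is positive semidefinite, so $Q(g)\le3Q(a)+3Q(b)+3Q(e)$. If $s\in I_t$, then $1\le t-s\le\tau-1$. Hence $|I_t|\le\tau-1$, and each $s$ lies in at most $\tau-1$ of the sets $I_t$. By Cauchy--Schwarz, every array $v$ satisfies
\begin{equation}\label{eq:Q}
Q(v)\le\sum_t\Big[\frac{\eta_t}2\|\bar v_t\|^2+L(\tau-1)^2\eta_t^2\Var(v_t)\Big].
\end{equation}
By \eqref{eq:step} and $\eta_t\le\eta$, both coefficients are at most $1/(12L)$. Therefore
\[
3Q(b)\le\frac1{4L}\sum_t\big[\|\bar b_t\|^2+\Var(b_t)\big]=\frac1{4LM}\sum_{t,m}\|b_{t,m}\|^2 ,
\]
and \eqref{eq:path} becomes
\begin{equation}\label{eq:clean}
R_T\le\frac{\|x_1-x^*\|^2}{2\eta}+3Q(a)+3Q(e)-\sum_t\langle\bar e_t,x_t-x^*\rangle .
\end{equation}

\emph{Step 3: take expectations.}
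Given the past, the vectors $e_{t,1},\dots,e_{t,M}$ are centered and independent. So the last sum in \eqref{eq:clean} has mean zero, and distinct $e_{t,m}$ are orthogonal in $L^2$. Thus $\E\|\bar e_t\|^2\le\sigma_t^2/M$ and $\E\Var(\sum_{s\in I_t}\eta_se_s)\le\sum_{s\in I_t}\eta_s^2\sigma_s^2$, which gives
\[
\E[Q(e)]\le\sum_t\Big[\frac{\eta_t\sigma_t^2}{2M}+L(\tau-1)\eta_t^2\sigma_t^2\Big].
\]
Insert this, and \eqref{eq:Q} with $v=a$, into the expectation of \eqref{eq:clean}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex} (Smooth Convex Case)}

Lemma~\ref{lem:main} with $\mu=0$, together with \eqref{eq:het}, gives \eqref{eq:convex}. For the tuned step size we have $1/\eta\le6L\tau+\sqrt{TA}/D$ and $T\eta^2\le D^2/A$. The three terms of \eqref{eq:convex} are then at most
\[
3L\tau D^2+\frac12D\sqrt{TA},\qquad 3D\sqrt{TA},\qquad \frac{3LD^2\tau^2(\bar\sigma^2+\bar\zeta^2)}A .
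\]
Since $A\ge(\bar\sigma^2+L\bar K^2)/M$, we obtain \eqref{eq:tuned}.\qed

\begin{remark}[\textbf{Adaptive adversaries}]\label{rem:adaptive}
Inequality \eqref{eq:clean} holds on every sample path. It therefore survives when $D_{t,m}$ depends on the past, so that $x^*$ is random. If $\|x_1-x^*\|\le D$ almost surely, only the last sum needs a new estimate:
\[
-\E\sum_t\langle\bar e_t,x_t-x^*\rangle=\E\Big\langle\sum_t\bar e_t,\,x^*-x_1\Big\rangle
\le\frac{D^2}{2\eta}+\frac{T\eta\,\E[\bar\sigma^2]}{2M}.
\]
So \eqref{eq:convex} holds with its first term doubled and with $\bar\sigma^2,\bar\zeta^2,\bar K^2$ replaced by their expectations, assumed finite.
\end{remark}

\subsection{Proof of Theorem \ref{thm:strong} (Smooth Strongly Convex Case)}

The step sizes are those of Lemma~\ref{lem:main} with $\eta=1/(6L\tau)$. They satisfy
\[
\sum_{t=1}^T\eta_t\le\frac2\mu(1+\log T),\qquad
\sum_{t=1}^T\eta_t^2\le\int_0^\infty\frac{4\,ds}{(\mu s+12L\tau)^2}=\frac1{3\mu L\tau}.
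\]
With \eqref{eq:het}, the lemma gives \eqref{eq:strong}.

It remains to put this in the form used in \cite{fedsea}. Let $\Delta_t=\E[f_t(x_t)-f_t(x^*)]$, so that $\Delta_t+K_t^2\ge0$. Strong convexity of $f_1$ gives
\[
\|x_1-x^*\|^2\le2\|x_1-x_1^*\|^2+2\|x^*-x_1^*\|^2\le\frac4\mu(\Delta_1+2K_1^2).
\]
Since $\kappa\tau\le w_1$, adding nonnegative terms yields
\[
3L\tau\|x_1-x^*\|^2\le12\sum_{t=1}^Nw_t(\Delta_t+2K_t^2)
\le12\sum_{t=1}^Nw_t\Delta_t+24K_{\max}^2\big[\kappa(1+\log T)+2\kappa^3\tau^2\big].
\]
Substituting this into \eqref{eq:strong} and using $1/\mu\le L^2\tau/\mu^3$ proves \eqref{eq:original}.\qed

\section{Conclusion}

Both regret bounds for FedSEA follow from the pathwise inequality \eqref{eq:clean}. Apart from the initial distance and a martingale term, the regret is at most a fixed quadratic form evaluated at the noise and at the gradients at the comparator. The first evaluation gives the $1/M$ speedup, and the second gives the temporal and spatial heterogeneity terms. As in \cite{fedsea}, active projections are not covered. They would break the linear dependence of the iterates on the gradients that is used in Step~1.

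\end{document}
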